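# The Communication Cost of Cross-Client Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-client distillation, a student on one device learns from $n$ teachers held by a server. Recent work on personalized early-exit networks claims that this can be done by sending a single averaged teacher. We show that the claim fails and determine the true cost. Consider softmax teachers with $C$ classes and $d$ features, and a student with $D\le d$ features. Reproducing the distillation objective to accuracy $\varepsilon$ takes
$$\Theta\big(Cd\cdot\min\{n,\ C/\varepsilon^2,\ \sqrt D/\varepsilon\}\big)$$
bits. The bound is tight up to constants for small $\varepsilon$ when the word length is fixed and $C$ and $1/\varepsilon$ are polynomial in $d$. Two messages attain it, and further interaction cannot improve it. For $D\ge C$ we also determine the tradeoff between the downlink and the information revealed about the client's data. The lower bounds rest on a dichotomy: on suitable inputs, every accurate protocol reveals a constant fraction of the bits of the whole ensemble or of the whole dataset.

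## 1 Introduction

Knowledge distillation (KD) [2] lets a federated client learn from models trained elsewhere. In the X-FED framework of Liu et al. [1], the early exits of each client are students, and the last exits of all $n$ clients are teachers. The loss depends on every teacher and on every local example, so neither the server nor the client can evaluate it alone.

Liu et al. propose that the server average the teachers' heads and send only the result. Their Proposition 1 asserts that this leaves the optimal student unchanged. Its proof identifies logits with probabilities, and the statement is false for softmax heads. Take two classes and two equally weighted teachers with logit gaps $0$ and $2T$. As $T\to\infty$, the optimal student gives the first class probability tending to $3/4$, while the averaged head gives it probability tending to $1$. Copying the averaged head incurs excess loss $T/4-O(1)$.

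*Can a better protocol carry out cross-client KD without moving either the teachers or the data?* It could use sketches, synthetic examples, or many adaptive rounds. A counterexample to averaging rules out none of these, so the question needs a lower bound against all protocols.

We prove such a bound and match it. Our contributions are the following.

- **The optimal cost.** One head has $\Theta(Cd)$ bits. Cross-client KD costs the equivalent of $\Theta(\min\{n,C/\varepsilon^2,\sqrt D/\varepsilon\})$ heads (Theorem 3). To our knowledge, this is the first tight bound for interactive ensemble distillation on a client's own data.
- **The tradeoff with leakage.** If $D\ge C$ and the client reveals on the order of $b$ bits, the number of heads it must download is on the order of
$$\min\Big\{n,\ \frac{CD}{\varepsilon^2(D+b/d)}\Big\}.$$
Revealing fewer than $D$ examples' worth of information saves only a constant factor.
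- **A new lower bound for sums over all pairs** (Theorem 1). It also gives an $\Omega(r/\varepsilon)$ bound for distributed estimation of an $r$-dimensional halfspace. Gopalan et al. [6] asked for bounds of this order beyond the reach of their discrepancy condition.

## 2 Related Work

**Federated Distillation.** FedMD [3] and FedDF [4] combine predictions on shared or proxy inputs. Dubey and Huo [5] prove communication bounds for sending logits on a public probe set. Their model does not charge for the downlink, and they leave unrestricted multi-round lower bounds open. Averaging heads computes the logarithmic opinion pool, which is optimal for the *reverse* KL divergence [14].

We study the forward KL divergence used in [1], evaluated on examples that only the client holds. We charge both directions and allow any number of rounds.

**Distributed Estimation.** The closest work is by Gopalan, Meka, Raghavendra, Singhal and Wigderson [6]. Two parties hold distributions $p,q$ on $r$-bit strings and estimate $\mathbb E_{p\times q}f$. Their debiasing protocol uses $\tilde O(r/\varepsilon)$ bits. If $f$ has discrepancy $2^{-\beta}$ under a product distribution, they show that the two parties' message lengths satisfy $(1+a/\beta)(1+b/\beta)=\Omega(\varepsilon^{-2})$.

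Our protocol is a matrix version of their debiasing estimator, and our tradeoff has the same product shape. Their lower bound, however, is weak for classifiers. For odd $r$, the function $f(h,u)=\operatorname{sign}\langle h,u\rangle$ satisfies $f(h,u)\sum_l h_lu_l\ge1$. It therefore has discrepancy at least $1/(4r)$ under every distribution, and their theorem gives at most order $(\log r)/\varepsilon$. We recover the full dimension, together with the dependence on the number of classes and the student's width.

**Gap-Hamming.** Showing that an inner product still fluctuates after conditioning on a transcript is the approach of Chakrabarti and Regev [7], Vidick [8] and Sherstov [9], and it is also used in [6]. Information-theoretic treatments include [10, 11]. Transportation inequalities were used for communication lower bounds in [15].

The sums in [7–11] have a separate pair of inputs for each term. In our sums, every teacher interacts with many examples and every example with many teachers.

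## 3 Problem Statement

**Cross-Client KD.** The server holds heads $H=(H_1,\dots,H_n)$, with $H_i\in\mathbb R^{C\times d}$ and $C\ge2$, and weights $\alpha_i\ge0$ summing to one. The client holds a finite dataset $X$. Example $x$ has last-exit features $\phi_x\in\mathbb R^d$ and student features $\psi_x\in\mathbb R^D$, where $D\le d$. Entries of $H_i$ and $\phi_x$ come from a fixed $w$-bit number format containing $-1,0,1$.

Write $\sigma$ for softmax, $\operatorname{lse}$ for log-sum-exp, and $\mathbb E_x$ for the average over $X$. Put $p_i(x)=\sigma(H_i\phi_x)$ and $p=\sum_i\alpha_ip_i$. The KD loss of [1] for a student head $W\in\mathbb R^{C\times D}$ is
$$\mathcal L(W)=\mathbb E_x\sum_i\alpha_i\,\mathrm{KL}\big(p_i(x)\,\|\,\sigma(W\psi_x)\big)=\mathbb E_x\operatorname{lse}(W\psi_x)-\langle M,W\rangle+\text{const},$$
where $M=\mathbb E_x[p(x)\psi_x^\top]$. The client knows everything in this objective except $M$ and the irrelevant constant.

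**Tasks.** Let $\|W\|_X^2=C^{-1}\mathbb E_x\|W\psi_x\|_2^2$ be the student's mean squared logit. We consider approximate versions of the two things that [1] asks of its averaged head. Expectations below are over the protocol's coins.

- *Decoupling (same objective).* The client outputs $\hat M$ with $\mathbb E\sup_{\|W\|_X\le1}\langle\hat M-M,W\rangle\le\varepsilon$.
- *Training (same optimum).* For $\mathcal L_\lambda=\mathcal L+\frac\lambda2\|\cdot\|_X^2$, the client outputs $\hat W$ with $\mathbb E\,\mathcal L_\lambda(\hat W)-\inf\mathcal L_\lambda\le\varepsilon^2$.

A protocol is *accurate* if it solves Decoupling, or if it solves Training for some fixed $\lambda\in[0,1]$.

**Protocols.** The parties exchange bits for any number of rounds, using public and private coins. The transcript $\Pi$ includes the public coins. The *downlink* and *uplink* are the worst-case expected numbers of bits sent by the server and the client. A protocol is *silent* if the client sends nothing. Its *leakage* is the supremum of $I(\Pi;X)$ over independent, finitely supported random inputs. Information is measured in bits.

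We use two standard facts about independent inputs.

- **(P1)** Given $\Pi$, or any prefix of it, the server's input and private coins are independent of the client's.
- **(P2)** $I(\Pi;H)$ is at most the downlink, and $I(\Pi;X)$ is at most the uplink.

The second follows from the first by the chain rule, since a party's next bit adds no information about the other party's input.

**Assumption 1.** Let $c_0>0$ be a sufficiently small absolute constant. For some $1\le\kappa\le c_0d^{1/3}$ we have $C\le d^\kappa$ and $d^{-\kappa}\le\varepsilon\le\gamma/4$, where $\gamma=c_0\kappa^{-8}$.

If $C$ and $1/\varepsilon$ are polynomial in $d$, then $\gamma$ is a constant. In general, $1/\gamma$ can be taken polylogarithmic in $C/\varepsilon$. The assumption forces $d\ge c_0^{-3}$, so we may treat $d$ as large.

**Scope.** The backbone is fixed, the bounds are worst-case, and constants are not optimized. The lower bounds apply to one client's link in any network, because all other parties can be merged into the server.

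## 4 Method

### 4.1 Overview

**Principles.** The matrix $M$ is an average over all teacher–example pairs. A protocol that exchanges $s$ teachers and $T$ examples can reduce the squared error to order $CD/(sT)$. Conversely, with $s$ random teachers and $T$ random examples, $M$ fluctuates by this much. We show that part of the fluctuation stays unpredictable until one party has disclosed a constant fraction of its input.

### 4.2 Residual-Corrected Distillation

For $b\ge0$, define
$$s_b=\frac{CD}{\varepsilon^2(D+b/d)}.$$

**Workflow.** The client computes $\Sigma=\mathbb E_x\psi_x\psi_x^\top$ and the whitened features $v_x=(\Sigma^{+})^{1/2}\psi_x$, where $\Sigma^+$ is the pseudoinverse.

1. The client draws $x_1,\dots,x_T$ independently and uniformly from $X$. It sends each $\phi_{x_j}$ and a vector $\tilde v_j$ obtained by unbiased random rounding of each entry of $v_{x_j}$ to an adjacent integer.
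2. The server draws $s$ teachers independently from $\alpha$. Let $\hat p$ be their mean prediction and $R=p-\hat p$ the residual. The server sends these teachers and a rounded copy $\tilde\Delta$ of $\hat\Delta=T^{-1}\sum_jR(x_j)\tilde v_j^\top$.
3. The client outputs $\hat M=\big(\mathbb E_x[\hat p(x)v_x^\top]+\tilde\Delta\big)\Sigma^{1/2}$.

The silent version skips step 1 and sets $\tilde\Delta=0$.

**Proposition 1** (Achievability). *Under Assumption 1, for every $b\ge0$ there is a protocol with at most two messages that solves Decoupling and Training with $\lambda=1$. Its uplink is $O(wb)$ and its downlink is*
$$O\big(wCd\min\{n,\lceil s_b\rceil\}+CD\log(C/\varepsilon)\big).$$
*For $b\le Dd$, the protocol is silent and the last term is absent.*

The proof is in Appendix A.1.

### 4.3 An Information Bound for All-Pairs Sums

For $S\subseteq[r]$ let $\chi_S(z)=\prod_{l\in S}z_l$. For a function $f$ on $\{\pm1\}^r$ let $\hat f(S)=\mathbb E[f\chi_S]$. The symbol $\circ$ denotes the entrywise product.

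**Theorem 1** (All-pairs bound). *Let $3\le k=2\ell+1\le r$ and $Q=\binom{r-\ell-1}{\ell}$. Let $f:\{\pm1\}^r\to[-1,1]$ be symmetric with mean zero, and let $\rho=(\sum_{|S|=k}\hat f(S)^2)^{1/2}$. Let $G=(h_1,\dots,h_{t_1})$ and $U=(u_1,\dots,u_{t_2})$ consist of independent uniform vectors in $\{\pm1\}^r$, and put*
$$Z=\frac1{\sqrt{t_1t_2}}\sum_{i,x}f(h_i\circ u_x).$$
*Let $\Pi$ and $\hat Z$ be random variables such that $G$ is independent of $(U,\hat Z)$ given $\Pi$. If*
$$\max\{t_1,t_2\}\le2^{-13}\rho^4\sqrt Q\quad\text{and}\quad\max\Big\{\frac{I(\Pi;G)}{t_1r},\frac{I(\Pi;U)}{t_2r}\Big\}\le\frac{2^{-23}\rho^8}{k^2},$$
*then $\mathbb E|\hat Z-Z|\ge\rho^3/192$.*

For fixed $k$ and $\rho$, the theorem tolerates a constant amount of information per input *bit*. This is what produces the factor $d$ in our bounds. The proof is in Appendix A.2.

### 4.4 The Teacher–Data Dichotomy

We pack many all-pairs sums into one distillation problem, so that they use a constant fraction of the entries of every head and every example.

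**Theorem 2** (Dichotomy). *Under Assumption 1, let $s\le n$ and $N\ge C$ be powers of two with*
$$s\max\{N,D\}\le\gamma\,CD/\varepsilon^2.$$
*There are independent random inputs, consisting of $s$ equally weighted teachers and $N$ examples, such that every protocol that is accurate on their support satisfies*
$$I(\Pi;H)\ge\gamma\,sCd\qquad\text{or}\qquad I(\Pi;X)\ge\gamma\,Nd.$$
*All entries of the heads and features lie in $\{-1,0,1\}$, and $\psi_x$ consists of the first $D$ entries of $\phi_x$.*

The other $n-s$ teachers are fixed and have weight zero. The ensemble has $O(sCd)$ bits and the dataset has $O(Nd)$ bits, so both thresholds are optimal up to a factor $O(1/\gamma)$. The proof is in Appendix A.3.

### 4.5 Putting It Together

**Theorem 3** (Cost of cross-client KD). *Suppose Assumption 1 holds.*

*(i) Let $b\ge0$ satisfy $D+b/d\ge C$. Every accurate protocol with leakage at most $\gamma b$ has downlink at least*
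$$\tfrac\gamma2\,Cd\cdot\min\{n,\lfloor\gamma s_b/2\rfloor\}.$$
*Accurate silent protocols obey this bound with $b=0$ for every $D$.*

*(ii) Let $\Lambda=Cd\min\{n,\ C/\varepsilon^2,\ \sqrt D/\varepsilon\}$. The uplink and downlink of every accurate protocol sum to at least $\gamma^2\Lambda/16$. A total of $O(w\Lambda)$ bits in at most two messages suffices for Decoupling and for Training with $\lambda=1$.*

Part (i) matches Proposition 1 up to powers of $\gamma$, the word length, rounding, and the additive $CD\log(C/\varepsilon)$ bits for one student-sized matrix. The proofs of this theorem and of the corollaries below are in Appendix A.4.

## 5 Consequences

**Sending One Head.** Even at a small constant accuracy, part (ii) requires traffic worth $\Omega(\min\{n,C,\sqrt D\})$ heads when $\kappa$ is fixed. No replacement for head averaging can therefore guarantee the equivalence sought in [1] at the cost of $O(1)$ heads.

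**Number of Exits.** The number of teachers enters the cost, but the number of students need not.

**Corollary 1.** *Under Assumption 1 with $C\le d$, one transcript of $O(w\Lambda)$ expected bits solves Decoupling, and Training with $\lambda=1$, for each of any number of exits of width at most $D$.*

**Differential Privacy.** Even a privacy parameter linear in $d$ excludes the second branch of the dichotomy.

**Corollary 2.** *Under Assumption 1, let $\gamma d\ge4$ and let $N\ge\max\{C,D\}$ be a power of two. Suppose a protocol is accurate on datasets of size $N$, and its transcript is $(\gamma d/4,\gamma)$-differentially private under replacement of one example. Then its downlink is at least*
$$\tfrac\gamma2\,Cd\cdot\min\{n,\lfloor\gamma CD/(\varepsilon^2N)\rfloor\}.$$

Thus, for fixed $\kappa$ and $w$, a private client with $N=O(D)$ examples gains at most a constant factor over a silent one.

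**Distributed Estimation.** Theorem 1 also applies directly to the model of [6].

**Corollary 3.** *For each $\kappa\ge1$ there is $\varepsilon_0>0$ with the following property. Let $r$ be odd and $r^{-\kappa}\le\varepsilon\le\varepsilon_0$. Two parties holding distributions $p,q$ on $\{\pm1\}^r$ need $\Omega_\kappa(r/\varepsilon)$ bits to estimate $\mathbb E_{h\sim p,u\sim q}\operatorname{sign}\langle h,u\rangle$ within $\varepsilon$ with probability $2/3$.*

## 6 Conclusion

We determined the communication cost of cross-client distillation. Exchanging sampled teachers and sampled examples, with one residual correction, is optimal among all interactive protocols.

Two cases remain open. When $b>0$ and $D+b/d<C$, our bounds on the tradeoff differ by an additional factor of at most $C/D$, although the total cost is still determined. For Training with $\lambda=0$ we prove only the lower bound.

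## A Appendix

### A.1 Proof of Proposition 1

We have $\psi_x=\Sigma^{1/2}v_x$, $\ \mathbb E_xv_xv_x^\top\preceq I$ and $\mathbb E_x\|v_x\|^2\le D$. Put $\Delta=\mathbb E_x[R(x)v_x^\top]$. Then $\hat M-M=(\tilde\Delta-\Delta)\Sigma^{1/2}$ and $\|W\Sigma^{1/2}\|_F^2=C\|W\|_X^2$. Hence
$$\operatorname{err}:=\sup_{\|W\|_X\le1}\langle\hat M-M,W\rangle\le\sqrt C\,\|\tilde\Delta-\Delta\|_F.$$
We show that $\mathbb E\operatorname{err}^2\le\varepsilon^2$. Probability vectors have Euclidean norm at most one, so $\mathbb E\|R(x)\|^2\le1/s$ for each fixed $x$.

The server sends each distinct sampled head once, with its multiplicity. In both cases below $\log s=O(\log(C/\varepsilon))=O(d)$, so this costs $O(wCd\min\{n,s\})$ bits.

**Case $b\le Dd$.** Use the silent version with $s=\lceil C/\varepsilon^2\rceil=O(s_b)$. Bessel's inequality gives $\|\Delta\|_F^2\le\mathbb E_x\|R(x)\|^2$. Thus $\mathbb E\operatorname{err}^2\le C/s\le\varepsilon^2$.

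**Case $b>Dd$.** Take $T=\lceil b/d\rceil$ and $s=\lceil5CD/(\varepsilon^2T)\rceil=O(\lceil s_b\rceil)$. Since $\mathbb E\|\tilde v_j\|^2\le5D/4$, a signed unary code for $\tilde v_j$ has expected length $O(D)$. The uplink is therefore $O(wb)$.

Given the sampled teachers, $\hat\Delta$ is an average of $T$ independent unbiased estimates of $\Delta$. The teachers are sampled independently of $(x_j,\tilde v_j)$, so
$$\mathbb E\|\hat\Delta-\Delta\|_F^2\le\frac1T\,\mathbb E\big[\|R(x_1)\|^2\|\tilde v_1\|^2\big]\le\frac{5D}{4sT}\le\frac{\varepsilon^2}{4C}.\tag{1}$$
Obtain $\tilde\Delta$ by rounding each entry to the nearest multiple of $\varepsilon/(C\sqrt D)$. This adds at most $\varepsilon/(2\sqrt C)$ in Frobenius norm, so $\mathbb E\operatorname{err}^2\le\varepsilon^2$.

Moreover, $\mathbb E\|\hat\Delta\|_F^2\le2$, so the rounded entries have mean magnitude $O(\sqrt C/\varepsilon)$ in grid units. By Jensen's inequality, a prefix code of logarithmic length sends them in $O(CD\log(C/\varepsilon))$ expected bits.

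**Training.** Let $\hat W$ minimize $\mathcal L_1$ with $M$ replaced by $\hat M$. This objective depends only on $W\Sigma^{1/2}$ and is strongly convex in it, so a minimizer exists. For every $W$,
$$\mathcal L_1(W)-\mathcal L_1(\hat W)\ge\langle\hat M-M,W-\hat W\rangle+\tfrac12\|W-\hat W\|_X^2\ge-\tfrac12\operatorname{err}^2.\qquad\square$$

### A.2 Proof of Theorem 1

**Proof Outline.** Let $q=\binom rk$. For a tuple $G=(h_1,\dots,h_t)$ define $F(G)\in\mathbb R^q$ by
$$F(G)_S=t^{-1/2}\sum_i\chi_S(h_i),\qquad|S|=k.$$
For uniform $G$, this vector has mean zero and identity covariance. The statistic
$$Y=q^{-1/2}\langle F(G),F(U)\rangle$$
therefore has $\mathbb EY^2=1$. Lemmas 1 and 2 show that $(\Pi,U)$ predicts $Y$ poorly. Lemma 3 shows that $Y$ correlates with $Z$. Together they imply that $(\Pi,U)$ cannot predict $Z$ well.

We use Marton's inequality [12]: any distribution $P$ on $\{\pm1\}^m$ has a coupling with the uniform distribution in which the expected Hamming distance $d_H$ is at most $\sqrt{m\,\mathrm{KL}(P\|\text{uniform})/2}$. It holds with KL in nats, and hence also in bits.

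**Lemma 1** (Coupling). *Let $G$ be a uniform $t$-tuple and $\iota=I(\Pi;G)/(tr)$. There is a uniform $t$-tuple $G'$, independent of $\Pi$, with*
$$\omega_G^2:=q^{-1}\mathbb E\|F(G)-F(G')\|^2\le8k\sqrt{\iota/2}+16t/\sqrt Q.$$

*Proof.* Given $\Pi$, couple $G$ to a uniform $G'=(h'_i)$ by Marton's inequality. Then $G'$ is independent of $\Pi$, and Jensen's inequality gives $\mathbb E\,d_H(G,G')\le tr\sqrt{\iota/2}$. Without conditioning, *both* tuples are uniform.

Independently draw a uniform $k$-set $S$, and split it uniformly into $S_1,S_2$ of sizes $\ell,\ell+1$. Put
$$\beta_i=\chi_{S_2}(h_i)-\chi_{S_2}(h'_i),\qquad\beta'_i=\chi_{S_1}(h_i)-\chi_{S_1}(h'_i).$$
Then
$$\sum_i\big(\chi_S(h_i)-\chi_S(h'_i)\big)=\underbrace{\sum_i\beta_i\,\chi_{S_1}(h_i)}_{E_1}+\underbrace{\sum_i\beta'_i\,\chi_{S_2}(h'_i)}_{E_2}.$$

The $\beta_i$ do not depend on $S_1$. Averaging over $S_1$ with everything else fixed gives
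$$\mathbb E_{S_1}E_1^2=\sum_i\beta_i^2+\sum_{i\ne j}\beta_i\beta_j\Gamma_{ij},\qquad\Gamma_{ij}=\mathbb E_{S_1}\chi_{S_1}(h_i\circ h_j).$$
For $i\ne j$ the vector $h_i\circ h_j$ is uniform, and $\Gamma_{ij}$ is an average of $Q$ distinct characters. Thus $\mathbb E|\Gamma_{ij}|\le Q^{-1/2}$. Also $|\beta_i|\le2$, and $\beta_i=0$ unless $S_2$ contains a coordinate where $h_i$ and $h'_i$ differ. Therefore
$$\mathbb EE_1^2\le\frac{4(\ell+1)}r\,\mathbb E\,d_H(G,G')+\frac{4t^2}{\sqrt Q}.$$

The same argument applies to $E_2$, with $\ell$ in place of $\ell+1$. It uses the uniformity of $G'$ and the $\binom{r-\ell}{\ell+1}\ge Q$ choices of $S_2$ given $S_1$. The lemma follows from $\omega_G^2\le\frac2t(\mathbb EE_1^2+\mathbb EE_2^2)$. $\square$

Define $\omega_U$ in the same way.

**Lemma 2** (Unpredictability). *The conditional mean $\bar Y=\mathbb E[Y\mid\Pi,U]$ satisfies $\mathbb E\bar Y^2\le2(\omega_G+\omega_U)$.*

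*Proof.* Let $A$ and $B$ be the covariance matrices of $F(G)$ and $F(U)$ given $\Pi$. By conditional independence, $\operatorname{Var}(Y\mid\Pi,U)=q^{-1}F(U)^\top AF(U)$. Hence
$$1-\mathbb E\bar Y^2=\mathbb E\operatorname{Var}(Y\mid\Pi,U)\ge q^{-1}\,\mathbb E\operatorname{tr}(AB).$$
Obtain $A_0,B_0$ from $A,B$ by capping their eigenvalues at $1$. A product of two positive semidefinite matrices has nonnegative trace, so
$$\operatorname{tr}(AB)\ge\operatorname{tr}(A_0B_0)\ge q-\operatorname{tr}(I-A_0)-\operatorname{tr}(I-B_0).$$

Fix $\Pi$, and let $y_1,\dots,y_q$ be an orthonormal eigenbasis of $A$ with eigenvalues $\nu_j^2$, where $\nu_j\ge0$. Given $\Pi$, the variable $\langle y_j,F(G')\rangle$ has variance $1$. The triangle inequality for standard deviations gives
$$|1-\nu_j|\le\zeta_j:=\mathbb E\big[\langle y_j,F(G)-F(G')\rangle^2\mid\Pi\big]^{1/2}.$$
Thus
$$\operatorname{tr}(I-A_0)=\sum_j(1-\nu_j^2)_+\le2\sum_j\zeta_j\le2\Big(q\sum_j\zeta_j^2\Big)^{1/2}.$$
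The expectation of the right side is at most $2q\omega_G$. Likewise $\mathbb E\operatorname{tr}(I-B_0)\le2q\omega_U$. $\square$

**Lemma 3** (Moments). *We have $|\mathbb E[ZY]|=\rho$ and $\mathbb EZ^4\le9$.*

*Proof.* Write $Y=(qt_1t_2)^{-1/2}\sum_{i,x}\sum_{|S|=k}\chi_S(h_i\circ u_x)$. The vectors $h_i\circ u_x$ are uniform and pairwise independent, so $\mathbb E[ZY]=q^{-1/2}\sum_{|S|=k}\hat f(S)$. These coefficients are all equal by symmetry, which proves the first claim.

Expand $Z^4$. A term has mean zero if some index $i$ or some index $x$ occurs exactly once, as one sees by averaging over that vector. At most $3t_1^2\cdot3t_2^2$ terms remain, each bounded by $(t_1t_2)^{-2}$. $\square$

**Completing the Proof.** Norms here are $L^p$ norms of random variables. The hypotheses and Lemma 1 give $\omega_G^2,\omega_U^2\le2^{-9}\rho^4+2^{-9}\rho^4$. So $\omega_G,\omega_U\le\rho^2/16$, and Lemma 2 gives $\|\bar Y\|_2\le\rho/2$.

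Let $\bar Z=\mathbb E[Z\mid\Pi,U]$. Pairwise independence gives $\|\bar Z\|_2\le\|Z\|_2\le1$. By Lemma 3,
$$\rho=\big|\mathbb E[(Z-\bar Z)Y]+\mathbb E[\bar Z\bar Y]\big|\le\|Z-\bar Z\|_2+\rho/2.$$
Lemma 3 also gives $\|Z-\bar Z\|_4\le2\sqrt3$. By Hölder's inequality,
$$\|Z-\bar Z\|_1\ge\frac{\|Z-\bar Z\|_2^3}{\|Z-\bar Z\|_4^2}\ge\frac{\rho^3}{96}.$$
Conditional independence gives $\bar Z=\mathbb E[Z\mid\Pi,U,\hat Z]$, so $\|\bar Z-\hat Z\|_1\le\|Z-\hat Z\|_1$. Hence $\|Z-\bar Z\|_1\le2\|Z-\hat Z\|_1$, which proves Theorem 1. $\square$

### A.3 Proof of Theorem 2

**Parameters.** Let $K$ be the largest power of two at most $C/2$, and let $r$ be the largest odd integer at most $d/16$. Then $K\ge C/4$ and $r\ge d/20$. Set
$$\ell=\lceil12\kappa\rceil,\qquad k=2\ell+1\le27\kappa,\qquad f(z)=\tanh(z_1+\dots+z_r).$$

**Lemma 4.** *With these parameters, $\rho\ge\frac12k^{-3/4}$ and $2^{-13}\rho^4\sqrt Q\ge d^{2\kappa}$.*

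*Proof.* For odd $r\ge k$, the level-$k$ Fourier weight of the majority function $\mathrm{Maj}_r$ decreases in $r$ to the limit $\frac4{\pi k2^k}\binom{2\ell}{\ell}$ [13, §5.3]. Since $\binom{2\ell}\ell\ge4^\ell/(2\sqrt\ell)$,
$$\sum_{|S|=k}\widehat{\mathrm{Maj}_r}(S)^2\ge\tfrac49k^{-3/2}.\tag{2}$$
Each value of $\sum_l z_l$ has probability at most $r^{-1/2}$, and $|\tanh y-\operatorname{sign}y|\le2e^{-2|y|}$. Summing over odd $y$ gives $\|f-\mathrm{Maj}_r\|_2\le r^{-1/4}$. Since $k^3\le(27c_0)^3d$, we obtain
$$\rho\ge\tfrac23k^{-3/4}-r^{-1/4}\ge\tfrac12k^{-3/4},\qquad2^{-13}\rho^4\ge1/d.$$
Finally, $Q\ge((r-\ell-1)/\ell)^\ell\ge d^{\ell/2}\ge d^{6\kappa}$. $\square$

**Construction.** Let $s,N,L$ be powers of two with $K\le N$, $L\le N$ and $sL\ge K$. Split the feature coordinates into a *tag* of length $\lfloor d/4\rfloor$, a *gate* of length $d'=\lfloor d/2\rfloor$, and a *payload* of length $r$. The remaining coordinates are zero.

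Fix vectors $z_g\in\{\pm1\}^{d'}$, for $g\in\mathbb Z_K$, with pairwise inner products at most $d'/2$. They exist by Hoeffding's inequality, since $K^2e^{-d'/8}<1$.

Draw independent uniform payloads $h_{i,g},u_x\in\{\pm1\}^r$ for $0\le i<s$, $g\in\mathbb Z_K$ and $0\le x<N$. Name $2K$ of the classes $(c,+)$ and $(c,-)$, with $c\in\mathbb Z_K$.

- In teacher $i$, the row of class $(g+iL,\pm)$ is $(0,\ z_g,\ \pm h_{i,g})$. Rows of unnamed classes are zero.
- Example $x$ has $\phi_x=(\text{tag}_x,\ z_{x\bmod K},\ u_x)$. The tags are deterministic, and the teachers ignore them.

Divide the examples into $J=N/L$ blocks of $L$ consecutive indices. Let $P_j$ be the mean of $p(x)$ over block $j$.

**Lemma 5** (Block means). *Let $t=sL/K$, and suppose $\varepsilon^2t\le32\gamma$. If the client outputs vectors $\hat P_j$ with $J^{-1}\sum_j\mathbb E\|\hat P_j-P_j\|_1\le2\varepsilon$, then $I(\Pi;H)\ge\gamma sCd$ or $I(\Pi;X)\ge\gamma Nd$.*

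*Proof.* **Step 1: each teacher selects one pair of classes.** Consider teacher $i$ and example $x$, and put $g=x\bmod K$. The pair $c\equiv x+iL\pmod K$ has logits $d'\pm\langle h_{i,g},u_x\rangle$. Every other logit is at most $d'/2+r$. The other classes therefore have total probability at most $Ce^{-d/8}\le\varepsilon/2$. Conditioned on the pair, the probabilities of $+$ and $-$ differ by $f(h_{i,g}\circ u_x)$.

**Step 2: each output coordinate is an all-pairs sum.** Define the *cell* $(c,j)$ as the set of pairs $(i,x)$ with $x$ in block $j$ and $x+iL\equiv c\pmod K$.

- If $L\ge K$, the cell consists of all $t_1=s$ teachers and the $t_2=L/K$ examples of block $j$ with $x\equiv c$.
- If $L<K$, reducing modulo $L$ determines a single example $x$, so $t_2=1$. The teachers form one residue class modulo $K/L$, so $t_1=sL/K$.

In both cases, the cell pairs a group $G$ of $t_1$ server payloads with a group $U$ of $t_2$ client payloads in all $t_1t_2=t$ ways. The distinct server groups partition the $sK$ server payloads, and the distinct client groups partition the $N$ client payloads.

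A uniformly random cell has a uniformly random server group and a uniformly random client group. This is immediate in the first case. In the second, cells correspond bijectively to pairs $(x,\ i\bmod K/L)$, and $K$ divides $N$.

**Step 3: the sums are estimated well on average.** Let $Z_{c,j}$ be the statistic of Theorem 1 for the cell $(c,j)$. Since $sL=Kt$, Step 1 gives
$$\sum_c\Big|P_j(c,+)-P_j(c,-)-\frac{Z_{c,j}}{K\sqrt t}\Big|\le\varepsilon.$$
Put $\hat Z_{c,j}=K\sqrt t\,\big(\hat P_j(c,+)-\hat P_j(c,-)\big)$. Then
$$\frac1{KJ}\sum_{c,j}\mathbb E|\hat Z_{c,j}-Z_{c,j}|\le3\varepsilon\sqrt t\le17\sqrt\gamma.$$

**Step 4: some cell contradicts Theorem 1.** Suppose both conclusions of the lemma fail. The server groups are independent, so their mutual informations with $\Pi$ sum to at most $I(\Pi;H)$. The same holds for the client groups and $I(\Pi;X)$. Averaging over cells,
$$\operatorname{avg}\frac{I(\Pi;G)}{t_1r}\le\frac{I(\Pi;H)}{sKr}\le80\gamma,\qquad\operatorname{avg}\frac{I(\Pi;U)}{t_2r}\le\frac{I(\Pi;X)}{Nr}\le20\gamma.$$
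By Markov's inequality, some cell has all three quantities at most four times these bounds. Its two information ratios are at most $320\gamma$, and its error is at most $68\sqrt\gamma$.

Recall that $\gamma=c_0\kappa^{-8}$ and $k\le27\kappa$. For small $c_0$, Lemma 4 gives
$$320\gamma\le2^{-31}k^{-8}\le\frac{2^{-23}\rho^8}{k^2},\qquad68\sqrt\gamma<\frac{\rho^3}{192},\qquad t\le\varepsilon^{-2}\le2^{-13}\rho^4\sqrt Q.$$
By (P1), $G$ is independent of $(U,\hat Z_{c,j})$ given $\Pi$. This contradicts Theorem 1. $\square$

**Lemma 6** (Reduction). *After any accurate protocol, the client can compute a matrix $\hat M$ with*
$$\mathbb E\sup\big\{\langle\hat M-M,V\rangle:\ \max_x\|V\psi_x\|_\infty\le1\big\}\le2\varepsilon.$$

*Proof.* Every such $V$ has $\|V\|_X\le1$, which settles Decoupling. For Training, put
$$\hat M=\mathbb E_x\big[\big(\sigma(\hat W\psi_x)+\lambda\hat W\psi_x/C\big)\psi_x^\top\big],$$
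so that $\nabla\mathcal L_\lambda(\hat W)=\hat M-M$. The second derivative of $\operatorname{lse}$ along $V\psi_x$ is the variance of a variable in $[-1,1]$. So the second derivative of $\mathcal L_\lambda$ along $V$ is everywhere at most $1+\lambda\le2$. Minimizing along this line gives
$$\mathcal L_\lambda(\hat W)-\inf\mathcal L_\lambda\ge\tfrac14\langle\hat M-M,V\rangle^2.$$
Take the supremum over $V$ and apply Jensen's inequality. $\square$

**Completing the Proof.** Let $D_0$ be the largest power of two at most $\min\{D,d/4\}$, so that $D_0\ge D/8$. Use the construction with $L=\max\{1,K/s,N/D_0\}$. Then $L\le N$, $J\le D_0$, and
$$t=\max\Big\{\frac sK,\ 1,\ \frac{sN}{KD_0}\Big\}\le\frac{32\gamma}{\varepsilon^2}.$$
Give the examples of block $j$ the $j$-th unit vector as their tag, and let $\psi_x$ be the first $D$ entries of $\phi_x$. For $j\le J$, column $j$ of $M$ is then $P_j/J$.

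Every matrix $V$ with signs in its first $J$ columns and zeros elsewhere is admissible in Lemma 6. Hence the first $J$ columns of $J\hat M$ satisfy the hypothesis of Lemma 5. This proves Theorem 2. $\square$

### A.4 Proofs of Theorem 3 and the Corollaries

**Theorem 3(i).** We may assume $\gamma s_b/2\ge1$. Let $s$ be the largest power of two at most $\min\{n,\gamma s_b/2\}$. Let $N$ be the least power of two exceeding $D+b/d$. Then $N\ge\max\{C,D\}$ and $sN\le\gamma CD/\varepsilon^2$, so Theorem 2 applies. The leakage is at most $\gamma b<\gamma Nd$. By (P2), the downlink is therefore at least $\gamma sCd$, which gives the claim.

The transcript of a silent protocol does not depend on the dataset. The client can thus decode the same transcript for every one-example dataset, taking $\psi$ to be the first unit vector. By Lemma 6, it obtains each $p(x)$ with expected $\ell_1$ error at most $2\varepsilon$. Averaging gives every block mean with the same error. Apply Lemma 5 with $s$ as above for $b=0$, with $N=K$, and with $L=\max\{1,K/s\}$. Here $t\le2\gamma/\varepsilon^2$ and $I(\Pi;X)=0$, so the downlink is again at least $\gamma sCd$. $\square$

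**Theorem 3(ii).** Put $b=Cd\sqrt D/\varepsilon$ and $\mu=\min\{C/\varepsilon^2,\sqrt D/\varepsilon\}$. Then $b/d\ge C$ and $\mu/2\le s_b\le\mu$.

An uplink above $\gamma b$ already exceeds $\gamma\Lambda$. Otherwise part (i) applies by (P2). Since $\varepsilon\le\gamma/4$, we have $\gamma s_b/2\ge1$, and hence $\lfloor\gamma s_b/2\rfloor\ge\gamma\mu/8$. The downlink is then at least $\gamma^2\Lambda/16$.

For the upper bound, apply Proposition 1 with $0$ or with this $b$, whichever is cheaper. Its additive term is $O(b)$, because $\log(C/\varepsilon)=O(\sqrt d)$ and $D\le d$. $\square$

**Corollary 1.** The messages of the silent protocol do not depend on the student, so it remains to attain $O(wCd\sqrt D/\varepsilon)$. Take $s=\lceil\sqrt D/\varepsilon\rceil$ and $T=\lceil5C\sqrt D/\varepsilon\rceil$. The client sends only the $\phi_{x_j}$. The server returns the sampled heads and an unbiased rounding $\tilde R_j$ of each $R(x_j)$ to the grid of step $(sC)^{-1/2}$.

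Then $\mathbb E[\|\tilde R_j\|^2\mid x_j]\le5/(4s)$, so a signed unary code uses $O(C)=O(d)$ expected bits per residual. For each exit, the client forms $\tilde\Delta=T^{-1}\sum_j\tilde R_jv_{x_j}^\top$ from that exit's whitened features. The calculation in (1) applies to each exit. $\square$

**Corollary 2.** Write $\xi=\gamma d/4$. Use the inputs of Theorem 2 with the largest admissible $s$. If there is none, the claim is trivial.

Fix $x$ and condition on the other client payloads. Let $P$ be the joint law of $(u_x,\Pi)$, and let $P'$ be the product of its marginals. Averaging the privacy inequality gives $P(E)\le e^\xi P'(E)+\gamma$ for every event $E$. The event $E=\{dP/dP'>2e^\xi\}$ therefore has $P(E)\le2\gamma$. Since $dP/dP'\le2^r$ everywhere,
$$I\big(\Pi;u_x\mid(u_y)_{y\ne x}\big)\le1+\xi\log_2e+2\gamma r<\gamma d.$$
The payloads are independent, so the chain rule gives $I(\Pi;X)<\gamma Nd$. Theorem 2 and (P2) finish the proof. $\square$

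**Corollary 3.** Apply Theorem 1 with $f=\mathrm{Maj}_r$, $\ell=\lceil12\kappa\rceil$ and $t_1=t_2=\lfloor\eta/\varepsilon\rfloor$, for a small constant $\eta$. By (2), $\rho$ is bounded below in terms of $\kappa$. For small $\varepsilon_0$, we have $t_1\ge1$ and $r$ is large. Then $\sqrt Q\ge r^{3\kappa}$ and the size condition holds.

Give the parties the empirical distributions of $G$ and $U$. The quantity to be estimated is $Z/t_1$. The median of $O(\log(1/\eta))$ runs, multiplied by $t_1$, is within $\eta$ of $Z$ except with probability $\eta$. Clip it to $[-\tau,\tau]$ to get $\hat Z$. Since $\mathbb EZ^2\le1$,
$$\mathbb E|\hat Z-Z|\le\eta+2\tau\eta+\frac1{4\tau}.$$
Choose $\tau$ and then $\eta$, depending only on $\kappa$, to make this smaller than $\rho^3/192$. The information condition of Theorem 1 must then fail. By (P2), these runs communicate $\Omega_\kappa(t_1r)=\Omega_\kappa(r/\varepsilon)$ bits. $\square$

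## References

[1] B. Liu, Z. Zhou, C. Fang, Y. Tong. Federated personalization of early-exit networks. arXiv:2601.10015, 2026.

[2] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[3] D. Li, J. Wang. FedMD: Heterogenous federated learning via model distillation. arXiv:1910.03581, 2019.

[4] T. Lin, L. Kong, S. Stich, M. Jaggi. Ensemble distillation for robust model fusion in federated learning. NeurIPS, 2020.

[5] P. Dubey, X. Huo. Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642, 2026.

[6] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

[7] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing, 2012.

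[8] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. Chicago Journal of Theoretical Computer Science, 2012.

[9] A. Sherstov. The communication complexity of Gap Hamming Distance. Theory of Computing, 2012.

[10] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[11] P. Sawettamalya, H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

[12] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.

[13] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[14] T. Heskes. Selecting weighting factors in logarithmic opinion pools. Advances in Neural Information Processing Systems 10, 1998.

[15] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
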